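# A Necessary and Sufficient Condition for Finite Length and Error Tolerance of Perturbed Nonexpansive Iterations in $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be a nonexpansive self-map of a closed convex subset of $R^n$ that has a fixed point. We show that the response of its iteration to errors is decided by one property of the exact orbits: $\|x-N^jx\|\le K\|x-N^kx\|$ for $j\le k$. This property is equivalent to each of the following: the existence of a Lipschitz Caristi function; a linear bound on the length of every perturbed orbit; a pointwise residual bound that is linear in the errors; and convergence under all sufficiently small relative errors. On a bounded domain it holds if and only if every summably perturbed orbit has finite length. For averaged maps, this gives an exact criterion for finite length of the perturbed Krasnosel'skii–Mann iteration with summable inertial terms. For every solvable split feasibility problem, the inertial CQ algorithm with summable perturbations has finite length, both for summable inertial terms and for constant parameters in the standard convergence range.

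## 1. Introduction

Given nonempty closed convex sets $C\subset R^n$, $Q\subset R^m$ and a nonzero $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Let $\lambda$ be the largest eigenvalue of $A^TA$, and fix $\gamma\in(0,2/\lambda)$. Byrne's CQ algorithm [2] iterates

$$N=P_C\left(I-\gamma A^T(I-P_Q)A\right), \tag{1.2}$$

where $P_C$ and $P_Q$ are the metric projections. Zhao and Yang [3] relaxed the step and replaced $N$ by operators $N_k$ built from approximating sets. Dang, Gao, and Han [4] then added inertia:

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kN_ky^k. \tag{1.3}$$

They obtained convergence for a general nonexpansive $N$ when the perturbations and the inertial terms are summable. Their proof displays the finite length property

$$\sum_k\|x^k-x^{k-1}\|<\infty \tag{1.4}$$

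as [4, (3.10)], and their theorem for the SFP assumes it. Their estimate yields only $\sum_k\theta_k\|x^k-x^{k-1}\|<\infty$, which is enough for convergence. The stronger property matters, however. If the steps are summable, then so are all inertial terms and errors proportional to the steps. We therefore ask which nonexpansive maps produce paths of finite length under perturbation.

The general theory of inertial and perturbed iterations gives convergence and square-summable steps [5, 6]. Finite length is known in more special settings. The theory of self-contracted curves [7, 8] gives it for the exact proximal gradient method with short steps, as shown by Böhm and Daniilidis [9]; this covers the powers of (1.2) for $\gamma\le1/\lambda$. It also holds for relaxed projections onto polyhedral cones [10]. For inexact descent methods it follows from the Kurdyka–Łojasiewicz inequality [11], which can fail for smooth convex functions in the plane [12]. Inertia can destroy finite length even for convex gradient systems [13].

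A related question concerns relative errors. Rockafellar [14] requires summable relative tolerances in the proximal point method. Solodov and Svaiter [15] allow a constant tolerance by adding a correction step.

Our main result, Theorem 3.3, answers both questions for nonexpansive maps in $R^n$ that have a fixed point. There are exactly two cases.

* Exact orbits never return close to their starting point, relative to how far they have gone from it. Then summable errors give finite length, errors of size $\varepsilon$ give residuals $O(1/k+\varepsilon)$, and a small constant relative error needs no correction step.
* Such near returns occur. Then there are nonconstant periodic sequences with arbitrarily small relative errors. If the domain is bounded, some summably perturbed orbit has infinite length.

Finite length of all exact orbits does not rule out the second case (Example 3.6). The operator (1.2) always belongs to the first.

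One of our equivalent conditions is a nonlinear form of the Ritt condition [16]. For linear operators, the corresponding error bounds are known as discrete maximal regularity [17]. Another condition is Caristi's inequality [18] with a Lipschitz function. We build that function from the widths of an orbit, an idea of Manselli and Pucci [7]. The use of a finite net of directions and of Carathéodory's theorem follows [19]. Those works assume a condition that controls angles along the curve. Here the necessary angle information is derived from the resolvents of $I-N$, and no objective function is involved.

Section 2 contains definitions and lemmas. Section 3 proves the characterization and applies it to (1.3) and the SFP.

## 2. Preliminaries

Let $X\subset R^n$ be nonempty, closed, and convex, and let $N:X\to X$ be nonexpansive. We write $R=I-N$; this operator is monotone and $2$-Lipschitz. For $\nu\in(0,1)$, the map $N$ is *$\nu$-averaged* if $I-R/\nu$ is nonexpansive, that is, if

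$$\|Rx-Ry\|^2\le2\nu\langle Rx-Ry,x-y\rangle. \tag{2.1}$$

We also put $r_k(x)=\max_{0\le j\le k}\|N^jx-x\|$.

*Definition 2.1.* The map $N$ has the *no-return property* on $X$ if there is $K\ge1$ such that

$$r_k(x)\le K\|N^kx-x\|\qquad(x\in X,\ k\ge1). \tag{2.2}$$

It satisfies the *Ritt estimate* on $X$ if there is $K\ge1$ such that

$$\|RN^kx\|\le K\left(\frac{\|x-z\|}{k}+\|Rz\|\right)\qquad(x,z\in X,\ k\ge1). \tag{2.3}$$

A *Lipschitz Caristi function* for $N$ is a Lipschitz function $\Psi:X\to[0,\infty)$ that vanishes on $\mathrm{Fix}(N)$ and satisfies

$$\|x-Nx\|\le\Psi(x)-\Psi(Nx)\qquad(x\in X). \tag{2.4}$$

*Definition 2.2* (see [4]). For operators on $R^n$, put $D_\rho(N_1,N_2)=\sup_{\|x\|\le\rho}\|N_1x-N_2x\|$. For nonempty closed convex sets, put $d_\rho(C_1,C_2)=D_\rho(P_{C_1},P_{C_2})$.

**Lemma 2.3** (see [20]). *(1) If $\varphi:R^n\to R$ is convex and $\nabla\varphi$ is $L$-Lipschitz, then*

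$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le L\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle.$$

*(2) Every proximal map, in particular every projection, equals $I-\nabla\varphi$ for such a $\varphi$ with $L=1$.*

*(3) The composition of a $\nu_1$-averaged and a $\nu_2$-averaged map is $\nu$-averaged, where $\frac{\nu}{1-\nu}=\frac{\nu_1}{1-\nu_1}+\frac{\nu_2}{1-\nu_2}$.*

For $x\in X$ and $\tau>0$, the contraction $z\mapsto(x+\tau Nz)/(1+\tau)$ has a unique fixed point $J_\tau x\in X$. It satisfies $J_\tau x+\tau RJ_\tau x=x$. The next lemma compares an orbit with this resolvent.

**Lemma 2.4.** *Let $a=J_\tau x-x$ and $v_k=N^kx-x$. For $k\ge1$,*

$$\langle a,v_k\rangle\ge\frac12\|v_k\|^2+\frac k\tau\|a\|\left(\|a\|-r_k(x)\right). \tag{2.5}$$

*In particular, $\|J_kx-x\|\le2r_k(x)$.*

*Proof.* Put $z=J_\tau x$. Then $Nz=z+a/\tau$ and $N^jx-z=v_j-a$. By nonexpansiveness,

$$\|v_j-a\|^2\ge\|v_{j+1}-a-a/\tau\|^2\ge\|v_{j+1}-a\|^2-\frac2\tau\langle a,v_{j+1}-a\rangle.$$

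Sum over $0\le j<k$ and use $\langle a,v_{j+1}\rangle\le\|a\|r_k(x)$. This gives (2.5). For $\tau=k$, it implies $\|a\|r_k(x)\ge\|a\|(\|a\|-r_k(x))$. □

**Lemma 2.5.** *Let $u_k,w_k$ $(k\ge1)$ be unit vectors in $R^n$ such that $\langle u_k,w_k\rangle\ge c>0$, and $\langle u_l,w_k\rangle\ge0$ whenever $l>k$. Then some unit vector $\xi_0$ satisfies*

$$\langle\xi_0,w_k\rangle\ge\eta:=(1+1/c)^{-n-1}\qquad\text{for all }k.$$

*Proof.* By Carathéodory's theorem, any point of the convex hull of the $w_k$ is a convex combination $w=\sum_{i=0}^n\mu_iw_{k_i}$ with $k_0<\dots<k_n$. Testing against $u_{k_i}$ gives

$$\|w\|\ge c\mu_i-\sum_{j>i}\mu_j.$$

Hence $S_i=\|w\|+\sum_{j\ge i}\mu_j$ satisfies $S_i\le(1+1/c)S_{i+1}$. Since $S_0\ge1$ and $S_{n+1}=\|w\|$, we get $\|w\|\ge\eta$. Now take for $\xi_0$ the direction of the point of least norm in the closed convex hull. □

For averaged maps, one function can serve for all relaxation parameters.

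**Lemma 2.6.** *Let $N:R^n\to R^n$ be $\nu$-averaged, and let $0<\bar\beta<1/\nu$. Let $X$ be $R^n$ or a closed ball centered at a fixed point. Suppose that $N$ has an $L$-Lipschitz Caristi function on $X$. Then there is a Lipschitz function $\Phi:R^n\to[0,\infty)$, vanishing on $X\cap\mathrm{Fix}(N)$, such that*

$$\beta\|Rx\|\le\Phi(x)-\Phi(x-\beta Rx)\qquad(x\in X,\ 0<\beta\le\bar\beta). \tag{2.6}$$

*Its Lipschitz constant depends only on $L,\nu,\bar\beta$.*

*Proof.* Extend the Caristi function $\Psi$ to $R^n$ by composing it with $P_X$. The function

$$\widetilde\Psi(x)=\int_0^1\Psi(x-\sigma Rx)\,d\sigma$$

is $L$-Lipschitz. Fix $x\in X$ and put

$$w_\sigma=x-\sigma Rx,\quad x'=w_\beta,\quad s=\|Rx\|,\quad s'=\|Rx'\|,\quad \mu=\langle Rx-Rx',Rx\rangle.$$

For $0\le\sigma\le\beta$ we have $w_\sigma\in X$, because $I-\sigma R$ is nonexpansive and fixes $\mathrm{Fix}(N)$. Monotonicity gives $\mu\ge0$ and $\langle Rx-Rw_\sigma,Rx\rangle\le\mu$. By (2.1),

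$$\|Rx-Rw_\sigma\|\le G:=(2\nu\beta\mu)^{1/2}\qquad(0\le\sigma\le\beta).$$

Moreover, $s^2-s'^2=2\mu-\|Rx-Rx'\|^2\ge2(1-\nu\beta)\mu$. Thus $s'\le s$ and

$$G^2\le\frac{2\beta s(s-s')}{1-\nu\bar\beta}. \tag{2.7}$$

Since $w_{\sigma+1}=Nw_\sigma+Rw_\sigma-Rx$, inequality (2.4) gives $\Psi(w_\sigma)-\Psi(w_{\sigma+1})\ge s-(L+1)G$ for $0\le\sigma\le\beta$. Also, $\widetilde\Psi(x')\le\int_\beta^{\beta+1}\Psi(w_\sigma)\,d\sigma+LG$. With $c=(L+1)(1+\bar\beta)$, we obtain

$$\widetilde\Psi(x)-\widetilde\Psi(x')\ge\int_0^\beta\left[\Psi(w_\sigma)-\Psi(w_{\sigma+1})\right]d\sigma-LG\ge\beta s-cG.$$

By (2.7), $cG\le\beta s/2+c^2(s-s')/(1-\nu\bar\beta)$. Therefore

$$\Phi(x)=2\widetilde\Psi(x)+\frac{2c^2}{1-\nu\bar\beta}\|Rx\|$$

has the required properties. □

## 3. The Characterization and the Finite Length of the Inertial Perturbed Algorithm for the SFP

Let $C_k\subset R^n$ and $Q_k\subset R^m$ be nonempty closed convex sets, and put

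$$N_k=P_{C_k}\left(I-\gamma A^T(I-P_{Q_k})A\right),\qquad \pi_k(\rho)=d_\rho(C_k,C)+2\lambda^{-1/2}d_\rho(Q_k,Q). \tag{3.1}$$

The operator $\gamma A^T(I-P_Q)A$ is $\gamma\lambda$-Lipschitz and is the gradient of $\frac\gamma2\mathrm{dist}(Ax,Q)^2$. The fixed points of (1.2) are therefore the minimizers of $\mathrm{dist}(Ax,Q)$ over $C$. When (1.1) is solvable, these are its solutions.

By Lemma 2.3, both $N$ and $N_k$ are $\nu$-averaged with $\nu=2/(4-\gamma\lambda)$. By [4, (3.29)], for each $\rho$ there is $\bar\rho$ such that

$$D_\rho(N_k,N)\le\pi_k(\bar\rho)\quad\text{for all }k. \tag{3.2}$$

We first verify the Ritt estimate for a class containing (1.2). Estimates of order $1/k$ are known for convex gradient flows [21], forward–backward steps [22], and products of linear projections [16]. We need the form (2.3), in which $z$ is arbitrary.

**Lemma 3.1.** *Assign the weight $L/(2-L)$ to a map $I-\nabla\varphi$ with $\varphi$ convex and $\nabla\varphi$ $L$-Lipschitz, $1\le L<2$. Let $N$ be built from finitely many such maps by compositions, under which weights add, and convex combinations, under which the largest weight is kept. If $N$ has weight $\kappa$, then it is averaged and satisfies (2.3) on $R^n$ with $K=6\kappa$. In particular, this holds for (1.2) with $\kappa=2/(2-\max\{1,\gamma\lambda\})$.*

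*Proof.* Put $q(x,y)=\|x-y\|^2-\|Nx-Ny\|^2$. We claim that

$$\|Rx-Ry\|^2\le\kappa q(x,y), \tag{3.3}$$

which implies that $N$ is averaged. We also claim that for each $z$ there is a function $V$ with $0\le V(x)\le\kappa q(x,z)$ and

$$\langle Rx-Rz,x-y\rangle\le V(x)-V(y)+\kappa q(x,y)+\kappa\sqrt{q(x,y)q(x,z)}. \tag{3.4}$$

If $R=\nabla\varphi$, Lemma 2.3 gives $q(x,y)\ge(2-L)\langle Rx-Ry,x-y\rangle$, and (3.3) follows. Take $V(x)=\varphi(x)-\varphi(z)-\langle Rz,x-z\rangle$. Convexity gives

$$0\le V(x)\le\langle Rx-Rz,x-z\rangle,\qquad V(x)-V(y)\ge\langle Ry-Rz,x-y\rangle,$$

which proves the second claim.

For a convex combination with coefficients $\mu_i$, we have $q\ge\sum\mu_iq_i$. Take $V=\sum\mu_iV_i$ and use the Cauchy–Schwarz inequality.

For a composition $N=T_2T_1$, let $R_i=I-T_i$, and let a prime denote the image under $T_1$. Then

$$Rx=R_1x+R_2x',\qquad q(x,y)=q_1(x,y)+q_2(x',y'),$$

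and (3.3) follows by Cauchy–Schwarz. Take $V(x)=V_1(x)+V_2(x')$, where $V_2$ corresponds to $z'$. The left side of (3.4) equals

$$\langle R_1x-R_1z,x-y\rangle+\langle R_2x'-R_2z',x'-y'\rangle+\langle R_2x'-R_2z',R_1x-R_1y\rangle.$$

Apply (3.4) to the first two terms and (3.3) to the third. Let $a_1^2,a_2^2$ be the two summands of $q(x,y)$, and let $b_1^2,b_2^2$ be those of $q(x,z)$. The mixed terms satisfy

$$\begin{aligned}\kappa_1a_1b_1+\kappa_2a_2b_2+\sqrt{\kappa_1\kappa_2}\,a_1b_2&\le(\sqrt{\kappa_1}a_1+\sqrt{\kappa_2}a_2)(\sqrt{\kappa_1}b_1+\sqrt{\kappa_2}b_2)\\&\le(\kappa_1+\kappa_2)\sqrt{q(x,y)q(x,z)}.\end{aligned}$$

This proves the claims.

Now fix $x,z,k$, and put

$$x_j=N^jx,\quad s_j=\|Rx_j\|,\quad\sigma=\|Rz\|,\quad E_j=\|x_j-z\|+(k-j)\sigma,\quad E=E_0.$$

All sums below run over $0\le j<k$. Since $E_{j+1}\le\|Nx_j-Nz\|+(k-j)\sigma$, we have $q(x_j,z)\le E_j^2-E_{j+1}^2$. Hence $\sum q(x_j,z)\le E^2$. With $\Delta_j=q(x_j,x_{j+1})=s_j^2-s_{j+1}^2\ge0$, inequality (3.4) gives

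$$s_j^2\le\sigma s_j+V(x_j)-V(x_{j+1})+\kappa\Delta_j+\kappa\sqrt{\Delta_jq(x_j,z)}.$$

Multiply by $j+1$ and sum, and let $S=\sum(j+1)s_j^2$. Cauchy–Schwarz, summation by parts, and (3.3) yield

$$\sum(j+1)\sigma s_j\le E\sqrt S,\qquad\sum(j+1)\left(V(x_j)-V(x_{j+1})\right)\le\kappa E^2,$$

$$\sum(j+1)\Delta_j\le\sum s_j^2\le2k\sigma^2+2\kappa E^2\le4\kappa E^2,\qquad\sum(j+1)^2\Delta_j\le2S.$$

Since $\kappa\ge1$, it follows that $S\le5\kappa^2E^2+\frac52\kappa E\sqrt S$, so $\sqrt S\le4\kappa E$. Finally, $S\ge k^2s_k^2/2$, and thus $ks_k\le6\kappa E$. □

*Algorithm 3.2* (see [4]). Choose $x^{-1},x^0\in R^n$. For $k\ge0$, choose $\alpha_k\in(0,1]$ and $\theta_k\in[0,1]$, and compute $y^k$ and $x^{k+1}$ from (1.3), with $N_k$ as in (3.1).

Our analysis rests on the following theorem about arbitrary nonexpansive maps. For a finite or infinite sequence $\{x^k\}$ in $X$, we denote its errors and their largest backward average by

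$$e_k=\|x^{k+1}-Nx^k\|,\qquad e_k^*=\max_{1\le t\le k}\frac1t\sum_{j=k-t}^{k-1}e_j.$$

**Theorem 3.3.** *Let $X\subset R^n$ be closed and convex, and let $N:X\to X$ be nonexpansive with $\mathrm{Fix}(N)\ne\emptyset$. The following are equivalent.*

*(a) $N$ has the no-return property.*

*(b) $N$ satisfies the Ritt estimate.*

*(c) $N$ has a Lipschitz Caristi function.*

*(d) There is $K$ such that every sequence in $X$ satisfies, for all $k\ge1$,*

$$\sum_{j<k}\|x^{j+1}-x^j\|\le K\Big(\|x^k-x^0\|+\sum_{j<k}e_j\Big).$$

*(e) There is $K$ such that every sequence in $X$ satisfies, for all $k\ge1$,*

$$\|x^k-Nx^k\|\le K\left(\frac{\|x^k-x^0\|}k+e_k^*\right).$$

*(f) There is $\delta>0$ such that every sequence in $X$ with $e_k\le\delta\|x^k-Nx^k\|$ for all $k$ converges.*

*The constant in each statement can be chosen to depend only on $n$ and on the constant in any other. These statements imply the following one, and they are equivalent to it when $X$ is bounded.*

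*(g) Every sequence in $X$ with $\sum_ke_k<\infty$ has finite length.*

*Proof.* We prove the cycle (a) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (b) ⇒ (a), and we connect (f) and (g) to it.

*Step 1: (a) ⇒ (c).* We first show that an orbit lies in a uniformly pointed cone with vertex at its starting point. Let $x\notin\mathrm{Fix}(N)$ and $v_k=N^kx-x$. By (a),

$$\|v_k\|\ge\|Rx\|/K>0\qquad(k\ge1).$$

The vectors $a_\tau=J_\tau x-x$ are nonzero, since $x$ is not fixed. Also, $\|a_\tau\|r_k(x)\le\frac12\|a_\tau\|^2+\frac12K^2\|v_k\|^2$. For every $\tau\ge2K^2k$, Lemma 2.4 therefore gives

$$\langle a_\tau,v_k\rangle\ge\frac14\|v_k\|^2+\frac k{2\tau}\|a_\tau\|^2\ge\sqrt{\frac k{2\tau}}\,\|a_\tau\|\|v_k\|. \tag{3.5}$$

Let $u_k$ be the direction of $a_{2K^2k}$, and let $w_k$ be the direction of $v_k$. By (3.5), Lemma 2.5 applies with $c=1/(2K)$. It provides a unit vector $\xi_0$, depending on $x$, such that

$$\langle\xi_0,v_k\rangle\ge\eta\|v_k\|\quad(k\ge1),\qquad\eta=(1+2K)^{-n-1}.$$

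Fix an $\eta/2$-net $\Xi$ of the unit sphere, independent of $x$, with at most $(5/\eta)^n$ points. Define

$$h_\xi(x)=\sup_{k\ge0}\langle\xi,N^kx\rangle,\qquad\Psi=\frac{2K}\eta\sum_{\xi\in\Xi}(h_\xi+h_{-\xi}).$$

Orbits are bounded because $N$ has a fixed point. For each unit vector $\xi$, the function $h_\xi$ is therefore finite. It is $1$-Lipschitz, and $h_\xi(Nx)\le h_\xi(x)$. Hence $\Psi$ is nonnegative, vanishes on $\mathrm{Fix}(N)$, and is Lipschitz with constant

$$L=4K\,5^n(1+2K)^{(n+1)^2}.$$

For $x\notin\mathrm{Fix}(N)$, choose $\xi\in\Xi$ with $\|\xi+\xi_0\|\le\eta/2$. Then $\langle\xi,v_k\rangle\le-\eta\|Rx\|/(2K)$ for all $k\ge1$, so

$$h_\xi(x)-h_\xi(Nx)\ge\frac{\eta}{2K}\|Rx\|.$$

No other term of $\Psi$ increases, and (2.4) follows.

*Step 2: (c) ⇒ (d), (f), (g).* If $\Psi$ is $L$-Lipschitz, with $L\ge1$, then

$$\|Rx^j\|\le\Psi(x^j)-\Psi(x^{j+1})+Le_j,\qquad\|x^{j+1}-x^j\|\le\|Rx^j\|+e_j. \tag{3.6}$$

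Summation gives (d) with $K=L+1$. It also gives (g), because $\Psi\ge0$. If $e_j\le\|Rx^j\|/(2L)$ for all $j$, then $\sum_j\|Rx^j\|\le2\Psi(x^0)$. The sequence then has finite length and converges to a fixed point, which proves (f).

*Step 3: (d) ⇒ (e).* We show that a large final residual would produce too many well-separated directions in $R^n$.

Fix $k$ and any $\varepsilon>\|x^k-x^0\|/k+e_k^*$. Rescaling the space preserves (d), so we may assume $\varepsilon=1$. It suffices to bound $\|Rx^k\|$ in terms of $n$ and $K$. For $0\le t\le k$, put

$$z_t=x^{k-t},\quad s_t=\|Rz_t\|,\quad d_t=\|z_t-z_0\|,\quad\ell_t=\sum_{j=1}^t(s_j+1).$$

The errors between $z_t$ and $z_0$ have sum at most $t$. With $H=K+2$, we get

$$d_t\le\ell_t\le H(d_t+t),\qquad d_t\le t(s_t+1). \tag{3.7}$$

The upper bound for $\ell_t$ comes from (d). The last inequality follows from $\|z_0-N^tz_t\|\le t$ and $\|N^tz_t-z_t\|\le ts_t$. Since $d_k\le k$, we also have $\ell_k\le2Hk$.

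Choose $\Lambda>4$, depending only on $H$, so that

$$2H(\chi+4/\Lambda)\le\tfrac12,\qquad\text{where }\chi=\frac{4H^2}{\log(\Lambda/4)}.$$

Put $W_i=4H\Lambda^i$, and suppose that $\ell_1>W_{3^n}$. For $0\le i\le3^n$, let $t_i$ be the least $t\ge1$ with $\ell_t\le W_it$. The $t_i$ are nonincreasing in $i$ and lie between $2$ and $k$. By minimality,

$$s_{t_i}+1\le W_i,\qquad\tfrac12W_it_i\le\ell_{t_i}\le W_it_i. \tag{3.8}$$

For $1\le t\le t_0$ we have $\ell_t\ge2Ht$, so (3.7) gives

$$\ell_t\le2Hd_t. \tag{3.9}$$

In particular, the unit vectors $u_i=(z_0-z_{t_i})/d_{t_i}$ are well defined.

Fix $i<l$, and write $a=t_i$ and $b=t_l$. From $\ell_b\le\ell_a$ and (3.8), we get $a/b\ge\Lambda/2$. By (3.7) and (3.9),

$$2Hd_a\ge\ell_a\ge\sum_{t=b+1}^a\frac{d_t}t\ge\frac{\ell_b}{2H}\log\frac\Lambda4.$$

Thus $\ell_b\le\chi d_a$. For $1\le j\le b$ we can therefore write $z_j-z_a=d_a(u_i+h_j)$ with $\|h_j\|\le\chi\le1$. The inequality $\langle Rz_j-Rz_a,z_j-z_a\rangle\ge0$ now yields

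$$\langle-Rz_j,u_i\rangle\le\chi s_j+2s_a.$$

The vector $d_bu_l=z_0-z_b$ differs from $-\sum_{j=1}^bRz_j$ by at most $b$ in norm. Using (3.8) and (3.9), we conclude that

$$d_b\langle u_l,u_i\rangle\le\chi\ell_b+2bW_i\le(\chi+4/\Lambda)\ell_b\le d_b/2.$$

So the $3^n+1$ unit vectors $u_i$ are at mutual distance at least $1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, which is impossible by volume.

Hence $s_1+1\le W_{3^n}$, and $\|Rx^k\|\le\|RNz_1\|+2\le s_1+2\le W_{3^n}+1$.

*Step 4: (e) ⇒ (b).* Apply (e) to an exact orbit, and use $\|N^kx-x\|\le2\|x-z\|+k\|Rz\|$.

*Step 5: (b) ⇒ (a).* Put $\varepsilon=\|N^kx-x\|$, $q=\lceil8K\rceil$, and $l=qk$. Nonexpansiveness gives $\|N^{ik}x-x\|\le i\varepsilon$, and hence $r_l(x)\le r_k(x)+q\varepsilon$. Apply (2.3) at time $l$ with $z=J_lx$. Since $\|Rz\|=\|x-z\|/l$, Lemma 2.4 gives

$$k\|RN^lx\|\le\frac{4K}q\,r_l(x)\le\frac12\left(r_k(x)+q\varepsilon\right).$$

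For $j\le k$,

$$\|N^jx-x\|\le2\|N^lx-x\|+\|N^{l+j}x-N^lx\|\le2q\varepsilon+k\|RN^lx\|.$$

Taking the maximum over $j$ yields $r_k(x)\le5q\varepsilon$.

*Step 6: (f) ⇒ (a).* Put $x_j=N^jx$ and $\varepsilon=\|x_k-x\|$. We start a second sequence at $w_0=x_k$ and steer it toward the first. For $0\le j<k$, let $w_{j+1}$ be the point of the segment $[Nw_j,x_{j+1}]$ whose distance from $Nw_j$ is

$$\min\{\delta\|Rw_j\|,\ \|Nw_j-x_{j+1}\|\}.$$

This sequence lies in $X$ and has relative errors at most $\delta$. Moreover,

$$\|w_{j+1}-x_{j+1}\|\le\max\{0,\ \|w_j-x_j\|-\delta\|Rw_j\|\}. \tag{3.10}$$

If $w_k=x_k$, then $w_k=w_0$ and the sequence extends periodically. By (f) it converges, so it is constant. If $w_k\ne x_k$, then (3.10) gives $\delta\sum_{j<k}\|Rw_j\|\le\varepsilon$.

In both cases $\|w_j-w_0\|\le(1+1/\delta)\varepsilon$ for $j\le k$. Since $\|w_j-x_j\|\le\varepsilon$, we obtain $r_k(x)\le(3+1/\delta)\varepsilon$.

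*Step 7: (g) ⇒ (a) for bounded $X$.* If (a) fails, there are $z_i\in X$ and $k_i$ such that

$$b_i:=r_{k_i}(z_i)>2^i\|N^{k_i}z_i-z_i\|.$$

By compactness we may pass to a subsequence with $\sum_i\|z_{i+1}-z_i\|<\infty$. For $i=1,2,\dots$ in turn, write down the block

$$z_i,\ Nz_i,\ \dots,\ N^{k_i-1}z_i$$

exactly $\lceil1/b_i\rceil$ times. The maximum defining $b_i$ is attained before time $k_i$. Each block therefore has length at least $b_i$, and stage $i$ has length at least $1$.

Errors occur only at the ends of blocks. Those of stage $i$ total at most $2^{-i}(1+\mathrm{diam}\,X)+\|z_{i+1}-z_i\|$. The resulting sequence has summable errors and infinite length, contrary to (g). □

*Remark 1.* Under these conditions, (e) and the bound $\|x^k-x^0\|\le2\,\mathrm{dist}(x^0,\mathrm{Fix}(N))+ke_k^*$ give

$$\|x^k-Nx^k\|\le2K\left(\frac{\mathrm{dist}(x^0,\mathrm{Fix}(N))}k+\max_{j<k}e_j\right).$$

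Thus errors do not accumulate in the residual. On the other hand, Step 6 uses (f) only for periodic sequences. If (a) fails, then for every $\delta>0$ there is a nonconstant periodic sequence with relative errors at most $\delta$.

*Remark 2.* Let $N$ be the resolvent, with a fixed parameter, of a maximal monotone operator on $R^n$ that has a zero. The error criterion in (f) is equivalent, up to a change of the small constant, to $e_k\le\delta\|x^{k+1}-x^k\|$. Theorem 3.3 therefore determines exactly when the summable relative tolerances of [14] can be replaced by a positive constant. By Lemma 3.1, this is possible for every convex subdifferential with a zero, and the tolerance then depends only on $n$.

*Remark 3.* Finite dimension is essential. On $\ell^2$, the diagonal operator with entries $1-2^{-i}$ satisfies (a) with $K=1$. For $x=(1/i)_{i\ge1}$ and $2^i\le k<2^{i+1}$, we have $\|RN^kx\|\ge2^{-i}/(16i)$. This exact orbit has infinite length.

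We next include relaxation and inertia. Inequality (3.12) below is the standard convergence condition for inertial iterations of averaged maps; see [5, (32)], where the steps are shown to be square summable.

**Theorem 3.4.** *Let $N:R^n\to R^n$ be $\nu$-averaged, have a fixed point, and satisfy (2.2) on $R^n$. Let $\alpha_k\in(0,1]$, $\theta_k\in[0,1]$, and $\varepsilon_k\ge0$, with $\sum_k\alpha_k=\infty$ and $\sum_k\varepsilon_k<\infty$. Suppose that*

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad\|x^{k+1}-y^k+\alpha_kRy^k\|\le\delta\alpha_k\|Ry^k\|+\varepsilon_k, \tag{3.11}$$

*and that one of the following holds.*

*(i) $\theta_k\|x^k-x^{k-1}\|\le\delta\|x^k-x^{k-1}\|+\varepsilon_k$ for all $k$.*

*(ii) $|\alpha_k-\alpha|+|\theta_k-\theta|\le\delta$ for all $k$, where $\alpha\in(0,1]$ and $\theta\in(0,1)$ satisfy*

$$\nu\alpha(1-\theta+2\theta^2)<(1-\theta)^2. \tag{3.12}$$

*There are $\delta_0,c>0$, depending only on $n,K,\nu$ and, in case (ii), on $\alpha,\theta$, with the following property. If $0\le\delta\le\delta_0$, then $\{x^k\}$ converges to a fixed point of $N$ and*

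$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le c\Big(\mathrm{dist}(x^0,\mathrm{Fix}(N))+\|x^0-x^{-1}\|+\sum_k\varepsilon_k\Big). \tag{3.13}$$

*Proof.* Put $d^k=x^k-x^{k-1}$. By Theorem 3.3, Lemma 2.6 applies with $X=R^n$.

*Case (i).* Take $\Phi$ for $\bar\beta=1$, and let $L$ be its Lipschitz constant. Put $b_k=\alpha_k\|Ry^k\|$ and $g_k=\delta(\|d^k\|+b_k)+2\varepsilon_k$. By (2.6) at $y^k$ and by (3.11),

$$b_k\le\Phi(x^k)-\Phi(x^{k+1})+Lg_k,\qquad\|d^{k+1}\|\le b_k+g_k.$$

Therefore

$$b_k+\|d^{k+1}\|\le2\Phi(x^k)-2\Phi(x^{k+1})+(2L+1)g_k.$$

For $\delta\le1/(4L+2)$, the terms containing $\delta$ can be absorbed in each partial sum. This gives

$$\sum_k\left(b_k+\|d^{k+1}\|\right)\le4\Phi(x^0)+\|d^0\|+(8L+4)\sum_k\varepsilon_k.$$

Since $\Phi(x^0)\le L\,\mathrm{dist}(x^0,\mathrm{Fix}(N))$, we obtain (3.13). The common limit of $x^k$ and $y^k$ is a fixed point, because $\sum_k\alpha_k\|Ry^k\|<\infty$ and $\sum_k\alpha_k=\infty$.

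*Case (ii).* We construct a Lipschitz Caristi function on $R^{2n}$. The positive constants $c_i$ below depend only on $n,K,\nu,\alpha,\theta$. For $\omega=(x,d)$, put

$$y=x+\theta d,\qquad d^+=\theta d-\alpha Ry,\qquad M\omega=(x+d^+,d^+),$$

and define the Hilbert norm

$$|\omega|^2=\|(1-\theta)x+\theta d\|^2+\theta^2\|d\|^2.$$

Under $M$, the vector $(1-\theta)x+\theta d=(1-\theta)y+\theta^2d$ changes by $-\alpha Ry$. For two states $\omega,\omega'$, put $\bar y=y-y'$, $\bar d=d-d'$, and $b=\alpha(Ry-Ry')$. Expanding the squares gives

$$\begin{aligned}|\omega-\omega'|^2-|M\omega-M\omega'|^2={}&2(1-\theta)\langle\bar y,b\rangle-\frac{1-\theta+2\theta^2}{1-\theta}\|b\|^2\\&+\frac{\theta^2(1+\theta)}{1-\theta}\|(1-\theta)\bar d+b\|^2.\end{aligned}$$

By (2.1), $2\langle\bar y,b\rangle\ge\|b\|^2/(\nu\alpha)$. By (3.12), the first two terms together are at least a positive multiple of $\|b\|^2$. Hence

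$$\|\bar d\|^2\le c_0\left(|\omega-\omega'|^2-|M\omega-M\omega'|^2\right). \tag{3.14}$$

In particular, $M$ is nonexpansive. So far we have used only (2.1) and (3.12).

Let $S(\omega)=|\omega-M\omega|$ and $g=\|d-d^+\|$. Taking $\omega'=M\omega$ in (3.14) gives

$$g^2\le2c_0S(\omega)\left(S(\omega)-S(M\omega)\right). \tag{3.15}$$

Put $\beta=\alpha/(1-\theta)$. By (3.12), $\beta<1/\nu$, so we may take $\Phi$ from Lemma 2.6 with $\bar\beta=\beta$. If $y^+$ is the extrapolated point of $M\omega$, then

$$d^+=-\beta Ry+\frac\theta{1-\theta}(d-d^+),\qquad y^+=y-\beta Ry+\frac{\theta^2}{1-\theta}(d-d^+).$$

Since $S(\omega)$ is comparable to $\|d^+\|+g$, inequalities (2.6) and (3.15) yield

$$\begin{aligned}S(\omega)&\le c_1(\beta\|Ry\|+g)\le c_1\left(\Phi(y)-\Phi(y^+)\right)+c_2g\\&\le c_1\left(\Phi(y)-\Phi(y^+)\right)+\tfrac12S(\omega)+c_3\left(S(\omega)-S(M\omega)\right).\end{aligned}$$

Thus $\Omega(\omega)=2c_1\Phi(y)+2c_3S(\omega)$ satisfies $S(\omega)\le\Omega(\omega)-\Omega(M\omega)$. It is nonnegative and Lipschitz, and it vanishes on $\mathrm{Fix}(N)\times\{0\}$.

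Finally, let $\omega^k=(x^k,d^k)$. The identity $\alpha Ry=\theta d-d^+$ shows that $\|d\|+\|Ry\|\le c_4S(\omega)$. For $\delta\le1$, conditions (3.11) and (ii) therefore give

$$|\omega^{k+1}-M\omega^k|\le c_5\left(\delta S(\omega^k)+\varepsilon_k\right).$$

Consequently,

$$S(\omega^k)\le\Omega(\omega^k)-\Omega(\omega^{k+1})+c_6\left(\delta S(\omega^k)+\varepsilon_k\right).$$

If also $\delta\le1/(2c_6)$, then $\sum_kS(\omega^k)\le2\Omega(\omega^0)+2c_6\sum_k\varepsilon_k$. This proves (3.13). It also shows that $R(x^k+\theta d^k)\to0$, so the limit is a fixed point. □

We can now decide when (1.4) holds for an averaged map. Call a sequence generated by (1.3) *admissible* if the $N_k$ are arbitrary nonexpansive maps of $R^n$, $\alpha_k\in(0,1)$, $\theta_k\in[0,1]$, and

$$\sum_k\alpha_k(1-\alpha_k)=\infty,\qquad\sum_k\theta_k\|x^k-x^{k-1}\|<\infty,\qquad\sum_k\alpha_kD_\rho(N_k,N)<\infty\quad(\rho>0).$$

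The hypotheses of [4, Theorem 3.3] imply admissibility.

**Corollary 3.5.** *Let $N:R^n\to R^n$ be averaged, with a fixed point $p$. Every admissible sequence has finite length if and only if $N$ has the no-return property on every closed ball centered at $p$, with a constant that may depend on the ball.*

*Proof.* For $\rho\ge\|p\|$, an admissible sequence satisfies

$$\|x^{k+1}-p\|\le\|x^k-p\|+\theta_k\|x^k-x^{k-1}\|+\alpha_kD_\rho(N_k,N). \tag{3.16}$$

So all $y^k$ lie in some closed ball $X$ centered at $p$, and $\sum_k\alpha_k\|N_ky^k-Ny^k\|<\infty$. The proof of Theorem 3.4(i) uses (2.6) only at the points $y^k$. If $N$ has the no-return property on $X$, that proof, with $\delta=0$, gives finite length.

Conversely, let $X$ be any such ball, and let $T=(I+N)/2$. A sequence in $X$ with summable errors for $T$ is admissible: take $\alpha_k=1/2$, $\theta_k=0$, and the translates $N_k=N+2(x^{k+1}-Tx^k)$. Hence $T$ satisfies (g) on $X$, and therefore (c). If $N$ is $\nu$-averaged, then $T$ is $\nu/2$-averaged. Lemma 2.6, applied to $T$ with $\bar\beta=2$, gives (c) for $N$ on $X$, and (a) follows. □

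*Example 3.6.* The criterion can fail even when every exact orbit has finite length. Identify $R^2$ with the complex plane. Let $b(r)=1/\log(1/r)$ for $0<r\le e^{-2}$, and let $b(r)=1/2$ for larger $r$. Define

$$W(x)=(1-b^2)e^{ib}x,\qquad b=b(|x|),\qquad W(0)=0.$$

Away from $r=0$ and $r=e^{-2}$, we have $0\le rb'\le b^2$. In orthonormal polar frames, the derivative of $W$ is

$$\begin{pmatrix}1-b^2-2rbb'&0\\(1-b^2)rb'&1-b^2\end{pmatrix}.$$

Its diagonal part has norm at most $1-b^2$, and its remaining entry is at most $b^2$. Since $W$ is continuous, it is nonexpansive. Thus $N=(I+W)/2$ is $1/2$-averaged.

Write $Nx=\zeta x$, where $\zeta=(1+(1-b^2)e^{ib})/2$. Then

$$b^2/2\le1-|\zeta|\le b^2,\qquad b/4\le|1-\zeta|\le b.$$

Because $1/b$ is nonincreasing,

$$|x-Nx|\le2\int_{|Nx|}^{|x|}\frac{dr}{b(r)}.$$

The function $1/b$ is integrable at $0$, so all exact orbits have finite length.

However, the sequence $x^{k+1}=(\zeta/|\zeta|)x^k$ on the circle of radius $r$ does not converge. Its relative errors are at most $4b(r)$, which tends to $0$ with $r$. So (f) fails on every disc centered at $0$. By Theorem 3.3 and Corollary 3.5, some admissible sequence for this $N$ violates (1.4).

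No such example exists for the SFP.

**Theorem 3.7.** *Let $N$ be given by (1.2), let $\nu=2/(4-\gamma\lambda)$, and suppose that $\mathrm{dist}(Ax,Q)$ attains its minimum over $C$. Let $\{x^k\}$ be generated by Algorithm 3.2 with $\sum_k\alpha_k=\infty$. In each of the following cases, $\{x^k\}$ has finite length and converges to a minimizer. The limit solves (1.1) whenever (1.1) is solvable.*

*(1) $\sum_k\alpha_k\pi_k(\rho)<\infty$ for all $\rho$, and $\sum_k\theta_k\|x^k-x^{k-1}\|<\infty$.*

*(2) $\sum_k\pi_k(\rho)<\infty$ for all $\rho$, and $\alpha_k=\alpha$ and $\theta_k=\theta\in(0,1)$ are constants satisfying (3.12).*

*(3) $\|N_ky^k-Ny^k\|\le\delta_0\|y^k-Ny^k\|$ for all $k$, and either $\theta_k\le\delta_0$ for all $k$, or $\alpha_k=\alpha$ and $\theta_k=\theta\in(0,1)$ are constants satisfying (3.12). Here $\delta_0>0$ depends only on $n$ and $\gamma\lambda$ and, in the second alternative, on $\alpha$ and $\theta$.*

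*Proof.* By Lemma 3.1 and Theorem 3.3, $N$ has the no-return property on $R^n$, with a constant that can be bounded in terms of $n$ and $\gamma\lambda$. Case (3) is then Theorem 3.4 with $\varepsilon_k=0$.

In case (1), inequalities (3.2) and (3.16) show that $\|y^k\|\le\rho$ for some $\rho$ and all $k$. Apply Theorem 3.4(i) with $\delta=0$ and

$$\varepsilon_k=\theta_k\|x^k-x^{k-1}\|+\alpha_kD_\rho(N_k,N).$$

In case (2), form $M_k$ from $N_k$ in the same way that $M$ was formed from $N$. Each $N_k$ is $\nu$-averaged, so (3.14) shows that all $M_k$ are nonexpansive in the same norm. For $p\in\mathrm{Fix}(N)$, the quantity $|M_k(p,0)-(p,0)|$ is a fixed multiple of $\|N_kp-Np\|$, which is summable by (3.2). Since $\omega^{k+1}=M_k\omega^k$, the states $\omega^k$ are bounded. Choose $\rho\ge\sup_k\|y^k\|$, and apply Theorem 3.4(ii) with $\delta=0$ and $\varepsilon_k=\alpha D_\rho(N_k,N)$. □

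*Remark 4.* Theorem 3.7 needs no error bound or regularity assumption on $C$ and $Q$. Theorems 3.3 and 3.4 also apply to every other map of Lemma 3.1 that has a fixed point. Examples are cyclic and string-averaged projections, with one full sweep counted as one step. Our constants grow very rapidly with $n$, and we do not claim that they are sharp. The results leave open whether Algorithm 3.2 has finite length for constant parameters outside (3.12).
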